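\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\Box$}

\title{On the range of tail inference in iid settings: a criterion and a self-improvement law for models closed under tail equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far beyond the sample can a tail probability be estimated? This study answers the question for every class of continuous distributions on the half line, with unbounded support, that specifies the tail only up to a factor $1+o(1)$. For levels $p_n$ with $np_n\to0$, an estimator that is ratio consistent at each member of the class exists if and only if the class satisfies a deterministic stability condition. An estimator of plug-in type then suffices. It follows that extrapolation improves itself: if the level $n^{-1-\delta}$ can be reached for one $\delta>0$, then a single estimator reaches $n^{-M}$ for every $M$. This law is false for general classes of distributions.

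The criterion gives exact ranges. The Weibull class, and the class of Pareto tails with an arbitrary almost periodic modulation in $\ln x$, can be extrapolated to all polynomial levels and no further. For tails of Weibull type with $k\ge2$ controlled derivatives the range is $\ln(1/(np_n))=o((\ln n)^{1-1/k})$. Under two additional tail bounds, polynomial extrapolation carries over to the mean excess function.
\end{abstract}

\section{Introduction}

An event of probability much smaller than $1/n$ is usually absent from a sample of size $n$, so any estimate of that probability rests on a model for the tail. The piecing-together approach fits a generalized Pareto distribution above a threshold (Smith 1987). The plug-in approach fits the leading term of the tail (Hall and Weissman 1997). Moriyama (2024) compared both with the nonparametric approach, motivated by the question of how extreme the target should be for these methods. That comparison used the Hall class and the Weibull class,
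$$\Fb(x)=Ax^{-\alpha}\{1+Bx^{-\beta}+o(x^{-\beta})\}\qquad\text{and}\qquad \Fb(x)=\exp(-Cx^{\kappa})\{1+o(1)\},$$
where $\Fb:=1-F$, and it left direct estimation in the second class open.

The Weibull class is closed under tail equivalence: with $F$, it contains every distribution whose tail is $\Fb(x)\{1+o(1)\}$. The same holds for the maximum domains of attraction (Resnick 1971), for the class $\Fb(x)\sim Ax^{-\alpha}$, and for any assumption that puts no rate on the remainder. We call such a class a tail model. This study determines which levels beyond the sample can be reached, by any estimator, in an arbitrary tail model.

Earlier results concern particular models. Sufficient conditions for ratio consistency are known under second order conditions (de Haan and Ferreira 2006, Section 4.4). Minimax bounds are known for tails of Pareto type with a remainder of given size (Hall and Welsh 1984; Drees 2001; Novak 2014; Carpentier and Kim 2015). De Valk (2016) reached polynomial levels in large classes, generally with a weaker notion of convergence. On the negative side, Beirlant and Devroye (1999) and Mossel and Ohannessian (2019) showed that distribution-free inference fails at the edge of the sample. The latter asked for a characterization of the families in which the missing mass can be learned in relative error. Theorem 1 answers the analogous question for continuous tail models and levels $p_n=o(1/n)$.

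Theorem 1 shows that the existence of an estimator is a deterministic property of the model, and that this property can be iterated. Theorem 2 draws the consequence. In a tail model, reaching $n^{-1.001}$ is equivalent to reaching $n^{-1000}$, and neither requires the largest observations.

Several ideas in the proofs are classical. Topological criteria and countable decompositions for consistency appear in Le Cam and Schwartz (1960), Dembo and Peres (1994) and Benedek and Itai (1994). Our stability condition is related to the modulus of continuity of Donoho and Liu (1991). The estimator combines minimum distance fitting (Wolfowitz 1957) with identification by enumeration (Gold 1967). The main new step is a Baire category argument inside each class of equivalent tails. It shows that a consistent estimator must tolerate a relative perturbation of fixed size over the whole observed range. An extrapolated tail is therefore accurate enough to be extrapolated again.

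All results concern consistency at each fixed distribution. No convergence rate is claimed, and the general estimator is an existence result rather than a practical algorithm. Levels of exact order $1/n$ are not characterized. The Hall class itself is not a tail model, and it enters only as a subset of one.

Throughout, $X_1,\dots,X_n$ are iid with a continuous distribution function $F$ such that $F(0)=0$ and $F(x)<1$ for all $x$. Section 2 gives the criterion and the self-improvement law. Section 3 compares the ranges of several models, and Section 4 treats the mean excess function. The proofs are collected in the Appendix.

\section{Tail probability estimation}
\subsection{Tail models and the nonparametric approach}

We identify $F$ with its cumulative hazard $H:=-\ln\Fb$. It belongs to the set $\cH$ of continuous nondecreasing functions on $[0,\infty)$ with $H(0)=0$ and $H(\infty)=\infty$. Two members $H,K$ are \emph{tail equivalent} if $H(x)-K(x)\to0$ as $x\to\infty$. A \emph{tail model} is a nonempty set $\cP\subset\cH$ closed under tail equivalence. The tail model \emph{generated} by a family consists of all elements of $\cH$ that are tail equivalent to one of its members.

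A \emph{horizon} is a continuous strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)-t\to\infty$. It describes the levels
$$p_n:=\exp\{-\varphi(\ln n)\},$$
which satisfy $np_n\to0$. For example, $\varphi(t)=Mt$ with $M>1$ gives $p_n=n^{-M}$. We write $\varphi^k$ for the $k$-fold composition. A class $\cP\subset\cH$ \emph{reaches} $\varphi$ if there are estimators $\widehat p_n(x)\ge0$, $x\ge0$, such that
$$\widehat p_n(x_n)/\Fb(x_n)\to1\quad\text{in probability}$$
for every $F\in\cP$ and every nonrandom sequence $x_n$ with $\Fb(x_n)\ge p_n$.

Agreement of two tails down to the probability $e^{-t}$ is measured by
$$d_t(H,K):=\sup_{x\ge0}|\min\{H(x),t\}-\min\{K(x),t\}|.$$
This is a pseudometric, and it is nondecreasing in $t$. The following facts are immediate for $H\in\cH$ and any nondecreasing $K:[0,\infty)\to[0,\infty]$.
\begin{itemize}
\item[(D1)] If $d_t(H,K)\le\eta<1$, then $|H-K|\le\eta$ on $\{H\le t-1\}$.
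\item[(D2)] If $|H-K|\le\eta$ on $[0,v]$ and $H(v)\ge t$, then $d_t(H,K)\le\eta$.
\end{itemize}

Let $\Fb_n$ be the empirical tail and $H_n:=-\ln\Fb_n$. The process $\Fb_n(x)/\Fb(x)$ is a martingale in $x$ with mean one and variance at most $1/\{n\Fb(x)\}$. Doob's inequality, the bound $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$, and (D2) give
\begin{equation}\label{emp}
\mathbb{P}\{d_t(H_n,H)>\tau\}\le\frac{4e^t}{n\tau^2},\qquad 0<\tau\le1.
\end{equation}
Thus the nonparametric approach works when $\ln n-t\to\infty$. The task is to pass from there to $t=\varphi(\ln n)$.

\subsection{The criterion}

Let $\chi(t)\to\infty$ as $t\to\infty$. A set $\cA\subset\cH$ is \emph{$(\eps,\chi)$-stable} if there are a \emph{tolerance} $\eta>0$ and a number $t_0$ such that
$$d_t(H,K)\le\eta\quad\Longrightarrow\quad d_{\chi(t)}(H,K)\le\eps\qquad\text{for all }H,K\in\cA\text{ and }t\ge t_0.$$
A class is \emph{countably $\varphi$-stable} if, for every $\eps>0$, it is a countable union of $(\eps,\varphi)$-stable sets. The tolerance may depend on the set but not on $t$. The condition involves neither a sample nor an estimator.

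\begin{theorem}
For a tail model $\cP$ and a horizon $\varphi$, the following are equivalent.
\begin{enumerate}[{\rm(i)}]
\item $\cP$ reaches $\varphi$.
\item $\cP$ is countably $\varphi$-stable.
\item There is an estimator $\widehat F_n$, with values in a countable subset of $\cP$, such that for every $F\in\cP$ and every $k\ge1$
$$\sup\left\{\left|\frac{1-\widehat F_n(x)}{\Fb(x)}-1\right|:\ \Fb(x)\ge\exp\{-\varphi^k(\ln n)\}\right\}\to0\quad\text{in probability}.$$
\end{enumerate}
If $p_{n+1}/p_n\to1$, they are also equivalent to the following.
\begin{enumerate}
\item[{\rm(iv)}] There is a quantile estimator $\widehat q_n$ such that $\Fb(\widehat q_n)/p_n\to1$ in probability for every $F\in\cP$.
\end{enumerate}
Suppose that $\cP$ is generated by $\{H_\theta:\theta\in\Theta\}$, where $\Theta$ is a complete separable metric space and $\theta\mapsto H_\theta(x)$ is continuous for each $x$. Then {\rm(i)--(iii)} are also equivalent to the following.
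\begin{enumerate}
\item[{\rm(v)}] For every $\eps>0$, every nonempty closed $S\subset\Theta$ has a nonempty relatively open subset $U$ such that $\{H_\theta:\theta\in U\}$ is $(\eps,\varphi)$-stable.
\end{enumerate}
\end{theorem}

The equivalence of (i)--(iii) assumes no domain of attraction, smoothness or parametrization. Condition (v) is the convenient form for proving that no estimator exists.

\subsection{The plug-in approach}

We now construct the estimator in (iii). Give $\cH$ the topology generated by $d_1,d_2,\dots$. It is separable and metrizable, because each $\min(H,t)$ belongs to the separable space of continuous functions with a limit at infinity. Every $d_t$ is continuous in this topology. Hence the closure of an $(\eps,\chi)$-stable set is $(\eps,\chi)$-stable, with half the tolerance.

Suppose that $\cP$ is countably $\varphi$-stable. By Lemma 1 in the Appendix, for each $k$ we can write $\cP=\bigcup_{j\ge1}\cA_{kj}$, where each $\cA_{kj}$ is closed in $\cP$ and $(1/k,\varphi^k)$-stable. Define the ranks
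$$J_k(K):=\min\{j:K\in\cA_{kj}\},\qquad K\in\cP.$$
Fix an enumerated countable set $\mathcal{D}\subset\cP$ which contains, for every $k$, a dense subset of each level set of $(J_1,\dots,J_k)$.

Let $t_n\to\infty$ and $0<\tau_n\to0$. Let $\widetilde H$ be the cumulative hazard of a pilot estimate of $F$. Among the $K\in\mathcal{D}$ that satisfy
\begin{equation}\label{fit}
d_{t_n}(K,\widetilde H)\le2\tau_n,
\end{equation}
let $\widehat H_n$ be the first one for which $(J_1(K),\dots,J_n(K))$ is lexicographically least. If no $K$ satisfies \eqref{fit}, take the first element of $\mathcal{D}$. Put $\widehat F_n:=1-\exp(-\widehat H_n)$. This estimator is measurable, since it is determined by countably many events \eqref{fit}. It is also a distribution function, so the estimated tail is monotone.

\begin{proposition}
Suppose that $\cP$ is countably $\varphi$-stable, $H\in\cP$ and $k\ge1$. There is an $n_0$ such that, for all $n\ge n_0$ and every pilot with $d_{t_n}(\widetilde H,H)\le\tau_n$,
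$$J_i(\widehat H_n)=J_i(H)\quad(i\le k)\qquad\text{and}\qquad d_{\varphi^k(t_n)}(\widehat H_n,H)\le1/k.$$
\end{proposition}

\subsection{The self-improvement law}

\begin{theorem}
\begin{enumerate}[{\rm(a)}]
\item A tail model that reaches $\varphi$ and $\psi$ reaches $\varphi\circ\psi$. A countable union of tail models that reach $\varphi$ reaches $\varphi$.
\item Suppose that a tail model $\cP$ reaches $\varphi(t)=(1+\delta)t$ for some $\delta>0$, and let $a>0$. Then there are maps $T_n$ from distribution functions to $\cP$ with the following property. If $F\in\cP$ and $\sup_x|\widetilde F_n(x)-F(x)|\le n^{-a}$ for all large $n$, then $\widehat F_n:=T_n(\widetilde F_n)$ satisfies
\begin{equation}\label{poly}
\sup_{x:\,\Fb(x)\ge n^{-M}}\left|\frac{1-\widehat F_n(x)}{\Fb(x)}-1\right|\to0\qquad\text{for every }M>0.
\end{equation}
\end{enumerate}
\end{theorem}

For $a<1/2$, the empirical distribution function satisfies the condition in (b) almost surely, by the Dvoretzky--Kiefer--Wolfowitz inequality. It still does so after $n^{1-2a}$ of the observations have been changed arbitrarily. Taking $a$ small shows that the values of the $n^{0.99}$ largest observations, say, are not needed for \eqref{poly}.

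Part (a) applies to shorter ranges as well. With $\varphi(t)=t+\ln(1+t)$, it shows that a tail model which reaches the level $1/\{n(1+\ln n)\}$ reaches $1/\{n(\ln n)^M\}$ for every $M$.

Closure under tail equivalence cannot be dropped, even for a family with one parameter.

\begin{proposition}
There is a family $\{H_\theta:1\le\theta\le2\}\subset\cH$ which reaches $\varphi(t)=Mt$ for $1<M<3/\ln4$ and does not reach it for $M>3/\ln4$.
\end{proposition}

\section{Comparative study on tail models}

We compare the following tail models. All their parameters are unknown, and all are regarded as subsets of $\cH$.
\begin{itemize}
\item The Weibull class $\cP_W$ is given by $\Fb(x)\sim\exp(-Cx^\kappa)$ with $C,\kappa>0$.
\item The Pareto class $\cP_P$ is given by $\Fb(x)\sim Ax^{-\alpha}$ with $A,\alpha>0$. It contains the Hall class.
\item The class $\cP_{AP}$ is given by $\Fb(x)\sim x^{-\alpha}\exp\{-g(\ln x)\}$, where $\alpha>0$ and $g$ is any real almost periodic function, that is, a uniform limit of trigonometric polynomials. It contains $\cP_P$, is infinite dimensional, and includes distributions outside every domain of attraction.
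\item For $k\ge2$, the class $\mathcal{W}_k$ of Weibull type tails is generated by those $H$ which are $k$ times continuously differentiable for large $x$ and satisfy $xH'(x)\asymp H(x)$ and $x^kH^{(k)}(x)=O(H(x))$. It contains $\cP_W$.
\end{itemize}

\begin{theorem}
Let $\varphi$ be a horizon.
\begin{enumerate}[{\rm(a)}]
\item Each of $\cP_W$, $\cP_P$, $\cP_{AP}$ and their union reaches $\varphi$ if and only if $\varphi(t)=O(t)$. This condition is necessary for every tail model that contains $\{cH_0:c_1\le c\le c_2\}$ for some $H_0\in\cH$ and $0<c_1<c_2$.
\item $\mathcal{W}_k$ reaches $\varphi$ if and only if $\varphi(t)-t=o(t^{1-1/k})$.
\item The maximum domain of attraction with any given index $\gamma\ge0$ does not reach $\varphi$.
\item There is a tail model, generated by a family with one parameter, which reaches a horizon $\psi$ if and only if, for some $k$, $\psi(t)\le\varphi^k(t)$ for all large $t$.
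\end{enumerate}
\end{theorem}

\begin{table}[h]
\caption{The levels $p_n=o(1/n)$ down to which some estimator is ratio consistent}
$$\begin{array}{|c||c|}\hline
\text{Tail model}&\text{Necessary and sufficient condition}\\\hline
\text{Domain of attraction, }\gamma\ge0&\text{no such level}\\
\mathcal{W}_k&\ln(1/(np_n))=o((\ln n)^{1-1/k})\\
\cP_W,\ \cP_P,\ \cP_{AP}\text{ and their union}&\ln(1/p_n)=O(\ln n)\\\hline
\end{array}$$
\end{table}

Table 1 restates (a)--(c) in terms of levels. Part (d) shows that the self-improvement in Theorem 1 (iii) is the best possible for every horizon.

Theorems 2 and 3 (a) give a dichotomy for any tail model with an unknown multiplier of the hazard, such as $\alpha$ or $C$. Either no level $n^{-1-\delta}$ can be reached, or the reachable levels are exactly the polynomial ones. To go further, an assumption on the remainder is indispensable. In the Hall class, for instance, the rate $\widehat\alpha-\alpha=O_P(n^{-\beta/(\alpha+2\beta)})$ of Hall (1982) permits $\ln x_n=o(n^{\beta/(\alpha+2\beta)})$.

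For the Weibull class alone, the direct estimator sought by Moriyama (2024) can be of the classical percentile type (Dubey 1967). Let $u_1$ and $u_2$ be the $\lceil n^{3/4}\rceil$th and $\lceil n^{1/2}\rceil$th largest observations, and put
$$\widehat\kappa:=\frac{\ln2}{\ln(u_2/u_1)},\qquad\widehat C:=\frac{\ln n}{2u_2^{\widehat\kappa}}.$$
Since $Cu_i^\kappa=(i/4)\ln n+o_P(1)$, we have $\widehat\kappa/\kappa=1+o_P(1/\ln n)$. With $z:=(x/u_2)^\kappa$,
$$\widehat Cx^{\widehat\kappa}-Cx^\kappa=\tfrac12(\ln n)(z^{\widehat\kappa/\kappa}-z)+z\,o_P(1),$$
which is $o_P(1)$ uniformly for bounded $z$. Hence $\exp(-\widehat Cx_n^{\widehat\kappa})$ is ratio consistent whenever $x_n\to\infty$ and $\Fb(x_n)\ge n^{-M}$ for some $M$.

\section{Mean excess function estimation}

The mean excess function is
$$e(u):=\frac1{\Fb(u)}\int_u^\infty\Fb(x)\,{\rm d}x.$$
It depends on the whole tail beyond $u$, so accuracy down to the level $\Fb(u)$ does not by itself control it. The self-improvement law supplies the additional range.

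\begin{theorem}
Suppose that a tail model $\cP$ reaches $\varphi(t)=(1+\delta)t$ for some $\delta>0$. Suppose also that for each $F\in\cP$ there is a positive integer $m$ such that
\begin{equation}\label{mom}
\Fb(x)\le x^{-1-1/m}\quad\text{and}\quad e(x)\ge\Fb(x)^m\qquad\text{for all }x\ge m.
\end{equation}
Then the maps $T_n$ in Theorem 2 {\rm(b)} can be chosen so that, under the same condition on $\widetilde F_n$, the mean excess function $\widehat e_n$ of $\widehat F_n$ also satisfies
$$\sup_{u\ge0:\,\Fb(u)\ge n^{-M}}\left|\frac{\widehat e_n(u)}{e(u)}-1\right|\to0\qquad\text{for every }M>0.$$
\end{theorem}

The integer $m$ need not be known. Condition \eqref{mom} holds in $\cP_W$, where $e(u)\sim u^{1-\kappa}/(C\kappa)$. It also holds in $\cP_{AP}$ when $\alpha>1$, since then $e(u)\asymp u$. Thus one fitted distribution estimates both the tail probability and the mean excess function at all polynomial levels, almost surely, over the union of the Weibull class and the Hall class with $\alpha>1$. It uses no knowledge of the class or of $\beta$.

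\section*{Appendix}

We write $\|\cdot\|$ for the supremum norm and put $\varphi_c(t):=\varphi(t-c)-c$ for $t\ge c\ge0$. Note that $\varphi_c(t)-t\to\infty$.

\begin{lemma}
Let $\cP\subset\cH$, and let $\varphi,\psi$ be horizons.
\begin{enumerate}[{\rm(a)}]
\item If $\cP$ is countably $\varphi$-stable and countably $\psi$-stable, it is countably $\varphi\circ\psi$-stable.
\item Suppose that for every $\eps\in(0,1/2)$ there are countably many sets, each $(\eps,\varphi_c)$-stable for some $c\ge0$, such that every $H\in\cP$ is tail equivalent to a member $H^*$ of one of them. Then $\cP$ is countably $\varphi$-stable.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma 1}

Suppose that $\cA$ is $(\eps,\chi_1)$-stable with tolerance $\eta$ and that $\cA'\subset\cA$ is $(\eta,\chi_2)$-stable. Then $\cA'$ is $(\eps,\chi_1\circ\chi_2)$-stable. Refining each set of a countable cover in this way proves (a).

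For (b), fix one of the given sets $\cA$, with tolerance $\eta\le\eps$. The functions $H-H^*$ are continuous and vanish at infinity, and the space of such functions is separable. Hence $\{H\in\cP:H^*\in\cA\}$ splits into countably many sets, on each of which, for some constant $b$,
$$\|H-H^*\|\le b\qquad\text{and}\qquad\|(H-H^*)-(K-K^*)\|\le\eta/2.$$
Let $H,K$ belong to one of these sets, with $d_t(H,K)\le\eta/2$ and $t$ large. By (D1), $|H^*-K^*|\le\eta$ on $\{H^*\le t-b-1\}$. By (D2) and stability, $d_s(H^*,K^*)\le\eps$ for $s:=\varphi_c(t-b-1)$. By (D1) again, $|H-K|\le2\eps$ on $\{H\le s-b-1\}$. So the set is $(2\eps,\varphi_{c+b+1})$-stable.

Therefore, for every $\eps>0$, $\cP$ is a countable union of sets that are each $(\eps,\varphi_c)$-stable for some $c$. Refining twice as in (a), we cover $\cP$ by countably many sets that are $(\eps,\varphi_{c_3}\circ\varphi_{c_2}\circ\varphi_{c_1})$-stable, where the constants depend on the set. For large $t$, both $\varphi_{c_1}(t)$ and $\varphi_{c_3}(t)$ exceed $t+c_2$. The composition is therefore at least $\varphi(t)$ for large $t$. \fin

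\subsection*{Proof of Proposition 1}

The sets $\cA_{ij}$ with $i\le k$ and $j<J_i(H)$ are finite in number, closed in $\cP$, and do not contain $H$. For large $n$ they therefore miss $\{K:d_{t_n}(K,H)\le3\tau_n\}$. This ball contains every $K$ satisfying \eqref{fit}. Hence every such $K\in\mathcal{D}$ has $J_i(K)\ge J_i(H)$ for all $i\le k$.

On the other hand, $\mathcal{D}$ contains a $K$ with the same first $k$ ranks as $H$ and with $d_{t_n}(K,H)\le\tau_n$. This $K$ satisfies \eqref{fit}. For large $n\ge k$, the lexicographic minimizer thus has the same first $k$ ranks as $H$. In particular, $\widehat H_n$ and $H$ both belong to $\cA_{k,J_k(H)}$. For large $n$, $3\tau_n$ is below the tolerance of this set and $t_n$ exceeds its $t_0$. Stability gives the last assertion. \fin

\subsection*{Proof of Theorem 1}

Put $\ell_n:=\varphi(\ln n)$.

\medskip\noindent\emph{{\rm(ii)} implies {\rm(iii)}.}
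For large $n$ take $t_n:=\varphi^{-1}(\ln n)$. Then $r_n:=ne^{-t_n}=\exp\{\varphi(t_n)-t_n\}\to\infty$. Take $\tau_n:=r_n^{-1/4}$ and the pilot $H_n$. By \eqref{emp}, $d_{t_n}(H_n,H)\le\tau_n$ with probability at least $1-4r_n^{-1/2}$. For any fixed $j\ge k+2$ and large $n$, we have $\varphi^j(t_n)\ge\varphi^k(\ln n)+1$. By Proposition 1 and (D1), $|\widehat H_n-H|\le1/j$ on $\{H\le\varphi^k(\ln n)\}$ with probability tending to one. As $j$ is arbitrary, (iii) follows.

\medskip\noindent\emph{{\rm(iii)} implies {\rm(i)} and {\rm(iv)}.}
The first implication is clear. For the second, let $\widehat q_n$ be the least solution of $\widehat H_n(x)=\ell_n$. By (iii) and (D2), $d_{\varphi^2(\ln n)}(\widehat H_n,H)\to0$ in probability. By (D1), $H(\widehat q_n)-\ell_n\to0$ in probability.

\medskip\noindent\emph{Each of {\rm(i)} and {\rm(iv)} implies {\rm(ii)}.}
Fix $\eps\in(0,1/8)$. We verify the hypothesis of Lemma 1 (b) in three steps.

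\smallskip\noindent\emph{Step 1: the estimator works uniformly on a ball in each equivalence class.}
For $H\in\cP$, let $\mathcal{O}(H)\subset\cP$ be the set of $K\in\cH$ that are tail equivalent to $H$ and whose distribution has a Lebesgue density $f_K$. It is nonempty, since it contains the linear interpolant of $H$ at points $0=x_0<x_1<\cdots$ with $H(x_i)=\sqrt i$. It is complete under the metric
$$\varrho(K,K'):=\|K-K'\|+\int|f_K-f_{K'}|.$$
Indeed, along a Cauchy sequence the hazards converge uniformly and the densities converge in $L^1$. The two limits describe the same distribution, and uniform convergence preserves tail equivalence.

In case (i), let $\mathcal{S}_m$ be the set of $K\in\cP$ such that
\begin{equation}\label{s1}
\mathbb{P}_K\{|\ln\widehat p_n(x)+K(x)|\le\eps\}\ge3/4\qquad\text{whenever }n\ge m\text{ and }K(x)<\ell_n.
\end{equation}
In case (iv) we may assume that $\widehat q_n\ge0$, and we define $\mathcal{S}_m$ instead by
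\begin{equation}\label{s2}
\mathbb{P}_K\{|K(\widehat q_n)-\ell_n|\le\eps\}\ge3/4\qquad\text{whenever }n\ge m.
\end{equation}
In both cases the sets $\mathcal{S}_m$ increase to $\cP$. In case (i), a member outside all of them would provide a sequence $x_n$ along which consistency fails.

The set $\mathcal{S}_m\cap\mathcal{O}(H)$ is $\varrho$-closed. To see this, let $K_j$ belong to it and let $\varrho_j:=\varrho(K_j,K)\to0$. Fix $n\ge m$ and, in case (i), an $x$ with $K(x)<\ell_n$. Then $K_j(x)<\ell_n$ for large $j$. The inequality for $K_j$ gives the inequality for $K$, with $\eps+\varrho_j$ in place of $\eps$ and $3/4-n\varrho_j$ in place of $3/4$. Letting $j\to\infty$ gives $K\in\mathcal{S}_m$.

Let $\mathcal{B}_m$ be the set of $K\in\cP$ that have a density and satisfy
$$\{K'\in\mathcal{O}(K):\varrho(K',K)\le1/m\}\subset\mathcal{S}_m.$$
By Baire's theorem, every $\mathcal{O}(H)$ meets $\mathcal{B}_m$ for all large $m$. We may thus restrict attention to $m\ge1/\eps$. In case (iv) we also take $m$ so large that $\ell_{n+1}-\ell_n\le\eps$ for all $n\ge m$.

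Put $\eta:=1/(4m)$. Since $L^1$ is separable, $\mathcal{B}_m$ is a countable union of sets whose densities have $L^1$ diameter at most $\eta$. It remains to show that each of these sets is $(4\eps,\varphi_4)$-stable.

\smallskip\noindent\emph{Step 2: approximate agreement is turned into exact agreement.}
Let $H,K$ belong to one such set, with $d_t(H,K)\le\eta$. Below, the meaning of ``large $t$'' depends only on $m$ and $\varphi$. Choose $u$ with $H(u)=t-1$. By (D1), $|H-K|\le\eta$ on $[0,u]$. Define
$$K'(x):=\begin{cases}H(x),&x\le u,\\ K(x)+\{H(u)-K(u)\}\exp\{K(u)-K(x)\},&x>u.\end{cases}$$
This function is continuous. Beyond $u$ it is a smooth increasing function of $K(x)$, because $|H(u)-K(u)|<1$. Hence $K'\in\mathcal{O}(K)$ and $\|K'-K\|\le\eta$. Moreover, for large $t$,
$$\int|f_{K'}-f_K|\le\eta+e^{-H(u)}+e^{-K(u)}\le2\eta.$$
Thus $\varrho(K',K)\le1/m$, and both $H$ and $K'$ belong to $\mathcal{S}_m$.

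The distributions $H$ and $K'$ coincide on $[0,u]$ and give mass $e^{1-t}$ to its complement. Put $N:=\lfloor e^{t-3}\rfloor$, so that $N>m$ and $\ln N\ge t-4$ for large $t$. For $n\le N$, the laws of the two samples are within $e^{-2}<1/4$ in total variation. Consequently, an event with $\mathbb{P}_H$-probability at least $3/4$ intersects every event with $\mathbb{P}_{K'}$-probability at least $3/4$.

\smallskip\noindent\emph{Step 3: the two tails stay close.}
In case (i), apply this remark to \eqref{s1} with $n=N$. It gives $|H(x)-K'(x)|\le2\eps$ whenever $\max\{H(x),K'(x)\}<\ell_N$. By continuity and (D2), $d_{\ell_N}(H,K')\le2\eps$.

In case (iv), apply it to \eqref{s2} for each $n$ with $m\le n\le N$. It gives points $y_n$ at which both $H$ and $K'$ are within $\eps$ of $\ell_n$. For large $t$ we have $y_m<u$. Any $x\in[u,y_N]$ therefore satisfies $y_n\le x\le y_{n+1}$ for some $n\in[m,N-1]$. Then $H(x)$ and $K'(x)$ both lie in $[\ell_n-\eps,\ell_{n+1}+\eps]$. Hence $|H-K'|\le3\eps$ on $[0,y_N]$, and (D2) gives $d_{\ell_N-1}(H,K')\le3\eps$.

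In both cases $d_{\ell_N-1}(H,K)\le3\eps+\eta\le4\eps$, and $\ell_N-1\ge\varphi_4(t)$. Lemma 1 (b) now gives (ii).

\medskip\noindent\emph{{\rm(ii)} is equivalent to {\rm(v)}.}
Pointwise convergence of monotone functions to a continuous limit is locally uniform. By (D2), $\theta\mapsto H_\theta$ is therefore continuous into $\cH$. If (ii) holds, the preimages of countably many closed $(\eps,\varphi)$-stable sets cover $S$. By Baire's theorem one of them has interior in $S$, which gives (v).

Conversely, assume (v) and fix $\eps$. Let $W$ be the union of all open subsets of $\Theta$ whose image is a countable union of $(\eps,\varphi)$-stable sets. Countably many of them already cover $W$, so $W$ has the same property. Suppose that $S:=\Theta\setminus W$ is nonempty. By (v) there is an open set $W'$ such that $W'\cap S$ is nonempty and has a stable image. Then $W'$ also has the property, so $W'\subset W$, a contradiction. Hence $W=\Theta$, and Lemma 1 (b) gives (ii). \fin

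\subsection*{Proof of Theorem 2}

Part (a) follows from Theorem 1, Lemma 1 (a) and the definition of countable stability.

For (b), use the estimator of Section 2.3 with $t_n:=(a/3)\ln n$, $\tau_n:=n^{-a/3}$ and $\widetilde H:=-\ln(1-\widetilde F_n)$. On $\{H\le t_n\}$, the relative error of $1-\widetilde F_n$ is at most $n^{-2a/3}$. By (D2), $d_{t_n}(\widetilde H,H)\le\tau_n$ for large $n$. For every sufficiently large fixed $k$, the level $\varphi^k(t_n)=(1+\delta)^k(a/3)\ln n$ exceeds $M\ln n+1$ for large $n$. Proposition 1 and (D1) give \eqref{poly}. \fin

\subsection*{Proof of Theorem 3}

By Lemma 1 (b), countable stability may be checked on a generating family. To prove that a model does not reach a horizon, it suffices to find a subfamily that violates (v). Fix a smooth function $V:\mathbb{R}\to[0,1]$ supported in $[0,1]$ with $V(1/2)=1$, and put $L:=2\|V'\|\ge4$.

\medskip\noindent\emph{{\rm(a)}, necessity.}
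For $c<c'$ we have $d_s(cH_0,c'H_0)=(1-c/c')s$. Given $\eta>0$, any open subinterval of $[c_1,c_2]$ contains, for large $t$, a pair with $1-c/c'=\eta/t$. For this pair, $d_t=\eta$ and $d_{\varphi(t)}=\eta\varphi(t)/t$. Thus (v) fails unless $\varphi(t)=O(t)$. Each listed model contains such a family, with $H_0(x)=x$ or $H_0(x)=\max(\ln x,0)$.

\medskip\noindent\emph{{\rm(a)}, sufficiency.}
By Theorem 2 (a), it suffices to treat $\cP_W$ and $\cP_{AP}$ with $\varphi(t)=2t$.

For $\cP_W$, let $H(x)=Cx^\kappa$ and $K(x)=C'x^{\kappa'}$ with $\kappa,\kappa'\in[1/m,m]$. Suppose that $d_t(H,K)\le\eta<1$, and let $H(u)=t-1$. The function $h(y):=H(ue^y)-K(ue^y)$ solves $h''=(\kappa+\kappa')h'-\kappa\kappa'h$. No nonzero solution vanishes identically on $[-1,0]$. By compactness of the set of exponents and normalized initial values, there is a constant $L_m\ge1$ such that
$$\sup_{[0,2m]}|h|\le L_m\sup_{[-1,0]}|h|\le L_m\eta.$$
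For large $t$, $H(ue^{2m})\ge e^2(t-1)\ge2t$. Hence $d_{2t}(H,K)\le L_m\eta$ by (D2), which proves stability.

For $H\in\cP_{AP}$, write $H(e^y)=\alpha y+q(y)$ for $y\ge0$, so that $q$ is bounded and $q-g\to0$. Put
$$\Phi_T(\lambda):=\frac1T\int_0^Tq(y)e^{-i\lambda y}\,{\rm d}y,\qquad a(\lambda):=\lim_{T\to\infty}\Phi_T(\lambda).$$
The limit exists and is the Fourier--Bohr coefficient of $g$. We use the approximation theorem for almost periodic functions (Besicovitch 1932, Chapter I): $g$ is a uniform limit of trigonometric polynomials all of whose frequencies satisfy $a(\lambda)\ne0$.

Fix $\eps\in(0,1)$. Choose such a polynomial $P(y)=\sum_{j=1}^rc_je^{i\lambda_jy}$ with $\|g-P\|\le\eps/2$, and a positive rational $\zeta\le\eps/(1+\sum|c_j|)$. We claim that, for every sufficiently large integer $m$ and every $j\le r$,
\begin{equation}\label{peak}
|\Phi_T(\lambda)|\le|\Phi_T(\lambda_j)|-1/m\qquad\text{if }T\ge m\text{ and }\zeta/T\le|\lambda-\lambda_j|\le1/m.
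\end{equation}
There is nothing to prove if $r=0$. Otherwise put $s(z):=|\sin(z/2)/(z/2)|$ with $s(0):=1$, and
$$\sigma:=\sup_{|z|\ge\zeta}s(z)<1,\qquad\eps':=(1-\sigma)\min_j|a(\lambda_j)|/8.$$
Take a trigonometric polynomial $Q$ with $\|g-Q\|\le\eps'$. Its coefficient at $\lambda_j$ is within $\eps'$ of $a(\lambda_j)$. For $\lambda$ in a small fixed neighbourhood of $\lambda_j$, the other terms of $Q$ and the function $q-g$ contribute $o(1)$ to $\Phi_T(\lambda)$, uniformly as $T\to\infty$. For large $T$, therefore, $|\Phi_T(\lambda)|$ is within $3\eps'$ of $|a(\lambda_j)|\,s(T(\lambda-\lambda_j))$ on this neighbourhood. If also $|\lambda-\lambda_j|\ge\zeta/T$, then $|\Phi_T(\lambda_j)|-|\Phi_T(\lambda)|\ge2\eps'$. This proves \eqref{peak}.

Choose $m$ so large that, in addition, $\alpha\le m$, $\|q\|\le m$ and $|q-P|\le\eps$ on $[m,\infty)$. Put $\eta:=\eps/(20m)$. Choose a rational $\mu$ and an integer $m_1\ge m$ such that $|\Phi_T(0)-\mu|\le\eta$ for $T\ge m_1$. Split $\cP_{AP}$ into countably many sets so that any two members $H,K$ of one set share $(r,\zeta,m,m_1,\mu)$ and satisfy
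$$\max_j|\lambda_j-\lambda_j^*|\le1/m,\qquad\sum_j|c_j-c_j^*|\le\eps,$$
where stars mark the quantities belonging to $K$.

Let $H,K$ be in one set, with $d_t(H,K)\le\eta$ and $t$ large. Choose $T$ with $H(e^T)=t-1$. Then $T\ge(t-1-m)/m\ge m_1$, and $|(\alpha-\alpha^*)y+q(y)-q^*(y)|\le\eta$ on $[0,T]$. Averaging over $[0,T]$ gives $|\alpha-\alpha^*|T\le6\eta$. Hence $|q-q^*|\le7\eta$ on $[0,T]$, and $\|\Phi_T-\Phi_T^*\|<1/m$.

If $|\lambda_j-\lambda_j^*|\ge\zeta/T$ for some $j$, adding \eqref{peak} for $H$ and for $K$ gives
$$\frac2m\le|\Phi_T(\lambda_j)|-|\Phi_T^*(\lambda_j)|+|\Phi_T^*(\lambda_j^*)|-|\Phi_T(\lambda_j^*)|<\frac2m,$$
which is impossible. Thus $|\lambda_j-\lambda_j^*|<\zeta/T$ for all $j$, and so $|P-P^*|\le4\eps$ on $[0,3T]$. For $y\in[T,3T]$ it follows that
$$|H(e^y)-K(e^y)|\le18\eta+2\eps+4\eps\le7\eps.$$
Finally, $H(e^{3T})\ge3(t-1-m)-m\ge2t$ for large $t$. By (D2), $d_{2t}(H,K)\le7\eps$, as required.

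\medskip\noindent\emph{{\rm(b)}, sufficiency.}
The generating family is a countable union of sets on each of which, for fixed integers $m$ and $m_1$,
$$0<H(m)\le m_1,\qquad H/m\le xH'\le mH,\qquad|x^kH^{(k)}|\le mH\qquad(x\ge m).$$
On such a set, $(x/u)^{1/m}\le H(x)/H(u)\le(x/u)^m$ for $x\ge u\ge m$.

Let $d_t(H,K)\le\eta<1$ and $H(u)=t-1$. Then $u\to\infty$ as $t\to\infty$, uniformly over the set. Put $s:=\varphi(t)-t+1=o(t^{1-1/k})$ and $w:=2mus/t$. For large $t$,
$$H(u+w)\ge(t-1)(1+2ms/t)^{1/m}\ge\varphi(t).$$
On $[u-w,u+w]$, the $k$th derivative of $H-K$ is $O(tu^{-k})$. Lagrange interpolation at $k$ equally spaced points of $[u-w,u]$ gives
$$\sup_{[u,u+w]}|H-K|\le L_k'\eta+O(t(w/u)^k)=L_k'\eta+o(1),$$
uniformly over the set, where $L_k'$ depends only on $k$. By (D2), the set is $(\eps,\varphi)$-stable for every $\eps$.

\medskip\noindent\emph{{\rm(b)}, necessity, and {\rm(c)}.}
Suppose that $t_{j+1}>2t_j$ and $L\le w_j\le\min\{t_j,\varphi(t_j)-t_j\}$. For $\omega\in\{0,1\}^{\mathbb{N}}$ put
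$$H_\omega(x):=x+\sum_j\omega_jV((x-t_j)/w_j).$$
Then $1/2\le H_\omega'\le3/2$, so $H_\omega\in\cH$. For every large $j$, a given nonempty open subset of $\{0,1\}^{\mathbb{N}}$ contains two sequences that differ only in the $j$th place. For these, $d_{t_j}=0$, whereas evaluation at $t_j+w_j/2$ gives $d_{\varphi(t_j)}\ge1$. So (v) fails for this family.

If $\varphi(t)-t$ is not $o(t^{1-1/k})$, we can choose the $t_j$ so that $w_j=ct_j^{1-1/k}$ is admissible for some $c>0$. Then $x^kH_\omega^{(k)}(x)=O(x)$, and the family lies in $\mathcal{W}_k$. This completes (b).

For any horizon we can choose $w_j\to\infty$, and then $H_\omega'(x)\to1$. Hence $H_\omega$ belongs to the Gumbel domain. For $\gamma>0$, the hazard $H_\omega(\gamma^{-1}\max(\ln x,0))$ has a regularly varying tail with extreme value index $\gamma$. This change of variable preserves every $d_t$, which proves (c).

\medskip\noindent\emph{{\rm(d)}.}
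Choose $s_0$ with $\varphi(t)\ge t+3$ for $t\ge s_0$, and put $s_{j+1}:=\varphi(s_j)$. Define
\begin{equation}\label{fam}
H_\theta(x):=x+L^{-1}\sum_{j\ge0}\cos(2^j\theta)V(x-s_j),\qquad1\le\theta\le2.
\end{equation}
Again $1/2\le H_\theta'\le3/2$. Suppose that $d_t(H_\theta,H_{\theta'})\le\eta<1$ and $s_j+2\le t<s_{j+1}+2$. By (D1), the cosines with index at most $j$ differ by at most $L\eta$. Each cosine is obtained from the preceding one by the map $z\mapsto2z^2-1$, which has Lipschitz constant $4$ on $[-1,1]$. Hence $|H_\theta-H_{\theta'}|\le16\eta$ on $[0,s_{j+3}]$. Since $H_\theta(s_{j+3})=s_{j+3}\ge\varphi(t)$, the family is $(\eps,\varphi)$-stable for every $\eps$. By Theorem 1, the generated model reaches every horizon that is eventually below an iterate of $\varphi$.

Let $\psi$ be any other horizon, and fix $r\ge1$. There are arbitrarily large $t$ with $\psi(t)>\varphi^{r+1}(t)$. If $s_j\le t<s_{j+1}$, then $\psi(t)\ge s_{j+r}+3$. For large $j$, a given open interval contains $\theta$ and $\theta':=\theta+\pi2^{-j-r}$ with $2^{j+r}\theta\in2\pi\mathbb{Z}$. For this pair,
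$$d_t(H_\theta,H_{\theta'})\le\pi2^{-r}/L\qquad\text{and}\qquad d_{\psi(t)}(H_\theta,H_{\theta'})\ge2/L.$$
As $r$ is arbitrary, (v) fails for $\psi$. \fin

\subsection*{Proof of Proposition 2}

Take the family \eqref{fam} with $s_j:=3j$, without adding equivalent tails. Since $H_\theta(1/2)=1/2+L^{-1}\cos\theta$, the empirical tail at $1/2$ gives an estimator $\widehat\theta\in[1,2]$ with $\widehat\theta-\theta=O_P(n^{-1/2})$. Also $|H_{\widehat\theta}(x)-H_\theta(x)|\le2^{x/3}|\widehat\theta-\theta|$. If $M<3/\ln4$, this is $o_P(1)$ uniformly for $x\le M\ln n+1$, which proves the first assertion.

Now let $M>3/\ln4$. The density satisfies $f_\theta(x)\le2e^{-x}$. The score $\partial_\theta\ln f_\theta$ is bounded by $2^{j+1}$ on $[3j,3j+1]$ and vanishes outside these intervals. Since $\sum4^je^{-3j}<\infty$, the Fisher information is bounded. The Hellinger distance is thus $O(|\theta-\theta'|)$, and the sample laws are within $O(\sqrt n|\theta-\theta'|)$ in total variation.

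Put $j:=\lfloor(M\ln n-1)/3\rfloor$, $x_n:=3j+1/2$ and $\theta':=\theta+\pi2^{-j}$. Then $H_\theta(x_n)\le M\ln n$ and $\sqrt n\,2^{-j}\to0$. For any estimator, let
$$R_n(\theta):=\mathbb{P}_\theta\{|\ln\widehat p_n(x_n)+H_\theta(x_n)|\ge1/(2L)\}.$$
If $|\cos(2^j\theta)|\ge1/2$, then $|H_\theta(x_n)-H_{\theta'}(x_n)|\ge1/L$. Hence $R_n(\theta)+R_n(\theta')\ge1-o(1)$, uniformly over such $\theta\in[1,2-\pi2^{-j}]$. Their Lebesgue measure tends to $2/3$, so $\liminf_n\int_1^2R_n(\theta)\,{\rm d}\theta\ge1/3$. By dominated convergence, $R_n(\theta)$ cannot tend to zero for every $\theta$. \fin

\subsection*{Proof of Theorem 4}

The sets $\mathcal{M}_m:=\{K:K(x)\ge(1+1/m)\ln x\text{ for }x\ge m\}$ are closed and increasing, and they cover $\cP$. In Section 2.3, replace the first cover $\{\cA_{1j}\}_j$ by an enumeration of the sets $\cA_{1j}\cap\mathcal{M}_m$. Then \eqref{poly} still holds. By Proposition 1, there is an $m$ such that $H$ and $\widehat H_n$ both belong to $\mathcal{M}_m$ for all large $n$. Enlarge $m$ so that \eqref{mom} holds. For some $c>0$ and all $u\ge0$,
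$$I(u):=\int_u^\infty\Fb(x)\,{\rm d}x\ge c\,\Fb(u)^{m+1}.$$

Put $M':=(m+1)\{M(m+1)+1\}$ and choose $v_n$ with $\Fb(v_n)=n^{-M'}$. By \eqref{poly}, $(1-\widehat F_n)/\Fb\to1$ uniformly on $[0,v_n]$. For large $n$, both tails are bounded beyond $v_n$ by $\min(2n^{-M'},x^{-1-1/m})$. The integral of this bound is
$$O(n^{-M'/(m+1)})=O(n^{-M(m+1)-1}),$$
which is $o(I(u))$ uniformly over $\Fb(u)\ge n^{-M}$. The numerator and the denominator of $\widehat e_n(u)$ are therefore both uniformly ratio consistent on this range. \fin

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beirlant, J. and Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. \emph{Statist. Probab. Lett.} 43, 57--64.
\item Benedek, G. M. and Itai, A. (1994). Nonuniform learnability. \emph{J. Comput. System Sci.} 48, 311--323.
\item Besicovitch, A. S. (1932). \emph{Almost Periodic Functions}. Cambridge University Press.
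\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Dubey, S. D. (1967). Some percentile estimators for Weibull parameters. \emph{Technometrics} 9, 119--129.
\item Gold, E. M. (1967). Language identification in the limit. \emph{Inform. Control} 10, 447--474.
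\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. \emph{J. Roy. Statist. Soc. Ser. B} 44, 37--42.
\item Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150.
\item Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\item Mossel, E. and Ohannessian, M. I. (2019). On the impossibility of learning the missing mass. \emph{Entropy} 21, 28. arXiv:1503.03613.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.
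\item Resnick, S. I. (1971). Tail equivalence and its applications. \emph{J. Appl. Probab.} 8, 136--156.
\item Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
\end{list}

\end{document}
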